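\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,cite,tikz}
\usepackage[margin=1in]{geometry}

\begin{document}

\begin{center}
{\LARGE\bf A short proof of melonic dominance\\[2mm] for power iterations of a Gaussian tensor}\\[6mm]
Claude. Autonomous unpublished manuscript\\[8mm]
{\bf ABSTRACT}
\end{center}

A real symmetric Gaussian tensor of rank $q+1\ge 3$ defines a polynomial map of $\mathbb R^N$. Evnin showed that after a fixed number $p$ of iterations of this map, the squared norm of an initial unit vector has mean asymptotic to $(N/(q+1))^{1+q+\cdots+q^{p-1}}$ at large $N$, that a single melonic diagram accounts for this value, and that the relative variance is $O(1/N)$. We give a short proof of these statements, treating all fixed integer moments at once. The proof inspects the lowest edge of each index loop and involves no reduction of diagrams. We also verify, by standard arguments, that the largest real eigenvalue in modulus is of order $\sqrt N$ with high probability, as Evnin inferred, although its coefficient exceeds the one suggested by the iterations.

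\section{Introduction}

This letter concerns the growth of a vector under the power iterations of a large Gaussian symmetric tensor. Evnin \cite{evnin} introduced this growth as a probe of the largest eigenvalue and computed it at leading order in the dimension $N$. His result is an instance of melonic dominance \cite{BGRR}: up to reordering of tensor indices, just one Feynman diagram has the maximal number of index loops, or faces.

The proof in \cite{evnin} has several stages. The number of faces is bounded, for arbitrary forests, by counting edges, perimeters and connected components. A diagram attaining the bound is shown to have a face of perimeter one, whose removal splits it into smaller trees. An auxiliary family of `unbalanced' trees is then followed through successive removals, to exclude all positions of that face but one. The surviving diagram is evaluated recursively.

We replace these stages with one observation. Label each edge by the earliest iteration that its index line visits. At a vertex where a face begins, the largest label occurs exactly once. This bounds the number of faces and also identifies the diagrams attaining the bound. No diagram is cut or modified, and the only outside input is Wick's theorem.

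Charging each free index to the entry in which it first appears is an old device of the moment method for random matrices \cite{wigner,FK}, and we borrow it from there. Moment counting has been developed for closed tensor invariants in \cite{bonnin}, and for the trees generated by matrix iterations in \cite{BLM}. What we add is the ordering by iteration number, which makes the case of equality almost immediate. A separate line of work studies iterations by Gaussian conditioning, both for symmetric tensors \cite{AMS,BD} and for tensors without symmetry \cite{HHYC,WZ}. It covers more general algorithms or models and gives limits in probability, whereas the result at issue here concerns moments and their diagrams.

\section{Power iterations of a tensor}

Fix $q\ge2$. Let $C_{i_0\cdots i_q}$ be a real, fully symmetric tensor in $N$ dimensions, drawn with density proportional to $\exp(-\|C\|^2/2)$, where $\|C\|^2=C_{i_0\cdots i_q}C_{i_0\cdots i_q}$. Repeated indices are summed, and $\langle\,\cdot\,\rangle$ denotes the average over $C$. Starting from a fixed unit vector $x^{(0)}$, define
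\begin{equation}
x^{(h)}_i=C_{i\,i_1\cdots i_q}\,x^{(h-1)}_{i_1}\cdots x^{(h-1)}_{i_q},\qquad h=1,2,\ldots
\label{map}
\end{equation}
Write $[p]_q=1+q+\cdots+q^{p-1}$. We shall prove the following statement, whose cases $m=1,2$ are the results of \cite{evnin}.

\medskip\noindent
{\bf Theorem.} {\em For fixed integers $q\ge2$ and $p,m\ge1$, as $N\to\infty$,
\begin{equation}
\big\langle |x^{(p)}|^{2m}\big\rangle=\left(\frac N{q+1}\right)^{m[p]_q}\big(1+O(1/N)\big).
\label{main}
\end{equation}
The diagrams contributing at leading order are exactly the mirror diagrams defined in section~\ref{sec:wick}. They all coincide up to reordering the indices of the copies of $C$.}
\medskip

The link with eigenvalues is as follows. A real unit vector $x$ is an eigenvector with eigenvalue $\lambda$ if $C_{i\,i_1\cdots i_q}x_{i_1}\cdots x_{i_q}=\lambda x_i$. Iterations started at such a vector satisfy $|x^{(p)}|=|\lambda|^{[p]_q}$. Comparison with (\ref{main}) led to the estimate $\lambda_{\max}\approx\sqrt{N/(q+1)}$ for the largest modulus of an eigenvalue. This last step is heuristic in \cite{evnin}, where its justification is posed as a question. We return to it in section~\ref{sec:eig}.

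\section{Wick expansion of the Gaussian average}
\label{sec:wick}

Unfolding (\ref{map}) represents $x^{(p)}$ as a rooted tree. It has $[p]_q$ {\em vertices}, which are copies of $C$, and $q^p$ {\em stars}, which are copies of $x^{(0)}$. Its edges are the indices. An edge carrying the index of $x^{(h)}$ has {\em height} $h$. Each vertex has one {\em output} edge, of some height $h\ge1$, and $q$ {\em input} edges of height $h-1$. We call $h$ the height of the vertex as well. Edges of height $0$ end on stars, and all other edges are outputs.

The squared norm $|x^{(p)}|^2$ is an {\em hourglass}: two such trees whose roots share their output (fig.~\ref{fig}). Thus $|x^{(p)}|^{2m}$ consists of $m$ hourglasses, with $2V$ vertices in all, where
\[
V=m[p]_q .
\]

\begin{figure}[t]
\centering
\begin{tikzpicture}
\draw (-2,2)--(2,2);
\foreach \s in {-1,1}{
  \fill (2*\s,2) circle (3pt);
  \foreach \x in {1,3}{
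    \draw (2*\s,2)--(\x*\s,1);
    \fill (\x*\s,1) circle (3pt);
    \draw (\x*\s,1)--(\x*\s-0.45,0) node {$*$};
    \draw (\x*\s,1)--(\x*\s+0.45,0) node {$*$};}}
\node at (-2,2.35) {$r$};   \node at (2,2.38) {$r'$};
\node at (-3.35,1.1) {$a$}; \node at (3.4,1.15) {$a'$};
\node at (-0.65,1.15) {$b$};\node at (0.65,1.15) {$b'$};
\node at (5.2,2) {height 2};
\node at (5.2,1.4) {height 1};
\node at (5.2,0.5) {height 0};
\end{tikzpicture}
\caption{The hourglass for $p=q=2$, folded so that all stars lie at the bottom. Edge heights are shown on the right. Reflection in the vertical axis gives a mirror diagram.}
\label{fig}
\end{figure}

Wick's theorem states that the average of a product of centered jointly Gaussian variables is the sum, over all ways to pair the factors, of the products of the covariances of the pairs. In our case,
\begin{equation}
\langle C_{i_0\cdots i_q}C_{j_0\cdots j_q}\rangle=\frac1{(q+1)!}\sum_{\sigma}\delta_{i_0j_{\sigma(0)}}\cdots\delta_{i_qj_{\sigma(q)}},
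\label{cov}
\end{equation}
where $\sigma$ runs over the permutations of $\{0,\ldots,q\}$. A {\em diagram} is therefore a partition of the vertices into $V$ pairs of {\em partners}, together with a one-to-one {\em matching}, for each pair, between the $q+1$ edge ends at one partner and those at the other.

Gluing matched ends joins the edges into {\em strands}. A strand either runs between two stars and contributes $|x^{(0)}|^2=1$, or closes into a {\em face} and contributes $\delta_{ii}=N$. Writing $F$ for the number of faces, we have
\begin{equation}
\big\langle |x^{(p)}|^{2m}\big\rangle=\frac1{((q+1)!)^{V}}\sum_{\text{diagrams}}N^{F}.
\label{wick}
\end{equation}

A {\em mirror diagram} is obtained by choosing, in each hourglass, an isomorphism $\phi$ from one rooted tree onto the other, stars included. Each vertex $v$ is paired with $\phi(v)$, and their edge ends are matched by $\phi$. The outputs of $v$ and $\phi(v)$ then close into a face, which for the two roots is a single edge. All remaining edges end on stars, so $F=V$. Choosing the isomorphisms amounts to choosing one of $q!$ bijections of inputs for each pair, working down from the roots. There are thus $(q!)^V$ mirror diagrams, differing only in the order of the inputs at the vertices. For $m=1$ they are the copies of the melonic diagram of \cite{evnin}.

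\section{Dominance of the mirror diagrams}

\subsection{The lowest edge of a face}

Fix any diagram. Define the {\em level} of an edge to be the smallest height occurring on its strand. The level of an edge is at most its height, and matched edges have equal levels. Call a vertex {\em fresh} if the level of its output equals its height.

\medskip\noindent
(A) {\em At a fresh vertex, the output is the only edge of largest level. Consequently, two fresh partners have their outputs matched.}
\medskip

\noindent Indeed, if the vertex has height $h$, its output has level $h$ and its inputs have level at most $h-1$. The second assertion follows because matching preserves levels.

To each pair containing a fresh vertex, assign the strand through the output of that vertex. By (A) this is unambiguous. Every face is assigned to some pair, since a lowest edge of the face is the output of a fresh vertex. Hence
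\begin{equation}
F\ \le\ \#\{\text{pairs containing a fresh vertex}\}\ \le\ V.
\label{bound}
\end{equation}

\subsection{The case of equality}

(B) {\em If $F=V$, every vertex is fresh.}
\medskip

\noindent Otherwise, take a vertex $v$ that is not fresh and has the smallest height $h$ among such vertices. Its inputs come from stars or from fresh vertices, so they all have level $h-1$. Its output has level at most $h-1$. The largest level at $v$ thus occurs at least $q\ge2$ times. The same holds at the partner of $v$, which by (A) is not fresh either. Then (\ref{bound}) gives $F<V$.

\medskip\noindent
(C) {\em If $F=V$, the diagram is a mirror diagram.}
\medskip

\noindent Equality in (\ref{bound}) makes our assignment a bijection between pairs and faces. By (B), the output of every vertex lies on the face of its own pair. The face of a pair $\{v,v'\}$ therefore contains the output of no third vertex. Since all edges of a face are outputs, it consists of the outputs of $v$ and $v'$ alone, and these are matched by (A).

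The two roots of an hourglass share their output, so they are partners. For any other pair $\{v,v'\}$ the face has two edges, and it can close only if their upper ends are matched with each other. So the parents of $v$ and $v'$ are partners, and the inputs leading to $v$ and $v'$ are matched. Read downward from the roots, this says that the pairs and matchings form an isomorphism between the two trees of each hourglass.

\subsection{The moments and the variance}

The $(q!)^V$ mirror diagrams have $V$ faces. By (\ref{bound}) and (C), all other diagrams have fewer, and their number does not depend on $N$. Hence (\ref{wick}) gives
\[
\big\langle |x^{(p)}|^{2m}\big\rangle=\frac{(q!)^V}{((q+1)!)^V}\,N^V+O(N^{V-1})=\left(\frac N{q+1}\right)^{V}+O(N^{V-1}),
\]
which proves the theorem. Taking $m=1$ and $m=2$, we obtain the suppression of the variance,
\begin{equation}
\frac{\langle|x^{(p)}|^4\rangle-\langle|x^{(p)}|^2\rangle^2}{\langle|x^{(p)}|^2\rangle^2}=O(1/N).
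\end{equation}

\section{Bounds on the largest eigenvalue}
\label{sec:eig}

This section is independent of the proof above. Its purpose is to settle which part of the heuristic estimate $\lambda_{\max}\approx\sqrt{N/(q+1)}$ is correct. Regard $C$ as a multilinear form. By Lagrange multipliers, the largest modulus of an eigenvalue with a real unit eigenvector is $\lambda_{\max}=\max_{|x|=1}|C(x,\ldots,x)|$. We show that for fixed $q\ge2$, with probability tending to one,
\begin{equation}
\sqrt{N/e}\ \le\ \lambda_{\max}\ \le\ 4\sqrt{\kappa N},\qquad \kappa=(q+1)\ln(4q+5).
\label{eig}
\end{equation}
The order $\sqrt N$ is thus right, but since $e<q+1$, the estimate is not an asymptotic equality. These bounds are not new: the exact coefficient is known from the spherical spin glass \cite{ABC,subag}.

The upper bound is the usual net argument, as in \cite{TS}. For fixed unit vectors, $C(u_0,\ldots,u_q)$ is a centered Gaussian of variance at most $1$, by (\ref{cov}). Let $M\ge\lambda_{\max}$ be the maximum of its modulus over all unit vectors. By comparison of volumes, the unit sphere has a $1/(2q+2)$-net with at most $(4q+5)^N$ points. Moving the $q+1$ arguments to the net one at a time changes the value by at most $M/2$, so the maximum over the net is at least $M/2$. A union bound over at most $e^{\kappa N}$ tuples shows that $M>4\sqrt{\kappa N}$ has probability at most $2e^{\kappa N}e^{-2\kappa N}$.

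For the lower bound, let $y=(1,0,\ldots,0)$ and $g=(0,C_{21\cdots1},\ldots,C_{N1\cdots1})$. The last $N-1$ components of $g$ are independent Gaussians of variance $1/(q+1)$, so $(q+1)|g|^2/N\to1$ in probability. Put $u=g/|g|$ and expand $C(w,\ldots,w)$ at the unit vector $w=(\sqrt q\,y+u)/\sqrt{q+1}$. The part linear in $u$ equals
\[
(1+1/q)^{-q/2}\sqrt{q+1}\,|g|.
\]
A term with $j\ne1$ copies of $u$ involves only entries of $C$ with exactly $j$ indices different from $1$. These entries are independent of $g$, so given $g$ the term is a centered Gaussian of bounded variance. Hence $C(w,\ldots,w)/\sqrt N$ tends in probability to $(1+1/q)^{-q/2}>e^{-1/2}$, which proves (\ref{eig}).

The concentration of $\lambda_{\max}$ anticipated in \cite{evnin} also holds. By the Gaussian Poincar\'e inequality \cite{conc}, a $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$. With respect to $\|\cdot\|$, the tensor $C$ is standard Gaussian and $\lambda_{\max}$ is $1$-Lipschitz.

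\section{Discussion}

We have derived the growth law (\ref{main}) and the uniqueness of the dominant diagram by comparing the levels at two partners. The hypothesis $q\ge2$ entered this proof only in (B), where two inputs tie for the largest level. A matrix has a single input, so no tie is forced, and further planar diagrams survive.

Two remarks bear on the questions with which \cite{evnin} closes.

\begin{enumerate}
\item The growth rate after a fixed number of steps is strictly below the largest eigenvalue at large $N$. By the theorem and Chebyshev's inequality, $|x^{(p)}|^{1/[p]_q}/\sqrt N$ tends in probability to $(q+1)^{-1/2}$, which is smaller than the lower bound $e^{-1/2}$ supplied by (\ref{eig}). We make no claim about $p$ growing with $N$.

\item Formula (\ref{main}) extends beyond Gaussian entries when $x^{(0)}=(1,0,\ldots,0)$. Suppose the entries are centered and independent up to symmetry, have the variances given by (\ref{cov}), and have uniformly bounded moments of each order. Expand $|x^{(p)}|^{2m}$ over the values of the indices, and let the level of an edge be the smallest height at which its value occurs. As in (A), each value other than $1$ is the unique index of largest level in some entry. A term therefore has no more such values than it has distinct entries. Terms in which some entry occurs only once average to zero. Terms in which every entry occurs twice have their Gaussian average. The rest have at most $V-1$ distinct entries, so they contribute $O(N^{V-1})$ in either ensemble.
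\end{enumerate}

\end{document}
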